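\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\Kk}{\mathcal{K}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Ker}{Ker}
\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator*{\Argmin}{Argmin}

\title{Reweighted Least Squares Converges to Maximal Solutions of Sparse Analysis Regularization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies which solutions of an analysis regularization are selected by iteratively reweighted least squares, run without smoothing or damping. The regularizer is any sum of Euclidean norms of linear images, such as the isotropic total variation. The loss is convex with a locally Lipschitz gradient, the constraints are polyhedral, and the solution set is nonempty and bounded. The update is the classical one, except that a weight which would be exactly zero receives a small positive value. We prove that, for all positive initial weights, the analysis coefficients converge to those of a solution of maximal $D$-support, and the dual iterates converge to the lexicographically smallest certificate. Neither uniqueness nor strict complementarity is assumed. For the least squares loss under restricted injectivity, the iterates converge, the objective gap is $O(k^{-2})$, and the convergence is geometric exactly when strict complementarity holds. Examples show that convergence can fail for a general nonsmooth convex loss and for the nuclear norm.
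\end{abstract}

\noindent\textbf{Key words.} Analysis sparsity, total variation, maximal support, lagged diffusivity, dual certificate

\noindent\textbf{AMS subject classifications.} 90C25, 65K05, 49J52

\section{Introduction}

A linear inverse problem asks for a vector $x_0\in\RR^n$, given $y=\Phi x_0+\varepsilon\in\RR^q$. When $\Phi$ is not injective, a prior is needed. A common one is that few of the vectors $D_1^*x_0,\dots,D_p^*x_0$ are nonzero, where each \emph{block} $D_i^*:\RR^n\to\RR^{n_i}$ is linear. Writing $|\cdot|$ for the Euclidean norm, one then solves
\begin{equation}\label{eq:pen}
 \min_{x\in\RR^n}\ \frac12|y-\Phi x|^2+\lambda\sum_{i=1}^p|D_i^*x|,
\end{equation}
or, for exact data,
\begin{equation}\label{eq:con}
 \min_{x\in\RR^n}\ \sum_{i=1}^p|D_i^*x|\quad\text{subject to}\quad \Phi x=y .
\end{equation}
Scalar blocks give the analysis Lasso \cite{VPDF}, whose regularizer is polyhedral. If $D_i^*x$ is the discrete gradient of an image at pixel $i$, one gets the isotropic total variation \cite{ROF}, which is not polyhedral. The group Lasso and multifacility location problems have the same form.

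These problems may have many solutions, with different supports. For scalar blocks, Barbara, Jourani and Vaiter \cite{BJV} showed that the solutions of \eqref{eq:pen} with the largest support form the relative interior of the solution set. They reached one of them by following a central path. Such a solution displays every coefficient that is active in some solution. See \cite{Tib} for the Lasso and \cite{DV} for the faces of the solution set.

We ask whether a much older method already finds these solutions. It replaces $|D_i^*x|$ by $|D_i^*x|^2/(2w_i)$, where $w_i$ is the norm of the block at the previous iterate, and solves the resulting least squares problem. It is known as Weiszfeld's algorithm, as iteratively reweighted least squares (IRLS), and, for the total variation, as lagged diffusivity \cite{VO}.

Even convergence to a solution is delicate, because a block that tends to zero may fail to recover. For the sum of the distances from one point to given anchors, Kuhn \cite{Kuhn} proved convergence whenever no iterate hits an anchor. The penalized synthesis problem is studied in \cite{Fuchs}. For general blocks, the usual remedy is to smooth the norms, which changes the problem \cite{CM,Beck}. For basis pursuit, a vanishing smoothing is analyzed under a null space property in \cite{DDFG,KMS}. Straszak and Vishnoi \cite{SV} treated a damped iteration for basis pursuit and posed the undamped case as a problem.

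To our knowledge, no earlier theorem gives convergence of the unsmoothed iteration for the isotropic total variation, or maximality of its limit. We prove both, for arbitrary blocks, smooth convex losses and polyhedral constraints. We assume a nonempty bounded solution set, and use the rule \eqref{eq:update} below when the classical iteration would divide by zero.

\section{Contributions}

Write $D^*x=(D_1^*x,\dots,D_p^*x)$, fix $\lambda>0$, and consider
\begin{equation}\label{eq:P}
 \X=\Argmin_{x\in\Cc}\ h(x),\qquad h(x)=f(x)+\lambda\sum_{i=1}^p|D_i^*x| .
\end{equation}
\textbf{The following hypothesis is in force in all the statements below.}
\begin{itemize}
\item[(H)] The function $f:\RR^n\to\RR$ is convex with a locally Lipschitz gradient, $\Cc$ is a polyhedron, and $\X$ is nonempty and bounded.
\end{itemize}
A polyhedral term in the loss can be included through an epigraph variable. Some conclusions also use
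\begin{itemize}
\item[(H$'$)] $f=\ell\circ\Phi$ with $\ell$ differentiable and strictly convex, and $\Ker D^*\cap\Ker\Phi=\{0\}$.
\end{itemize}

Fix numbers $\eta_k\in(0,1)$ with $\eta_k\to0$. Starting from any $w^0\in(0,\infty)^p$, the algorithm computes
\begin{align}
 x^k&\in\Argmin_{x\in\Cc}H(x,w^k),\qquad
 H(x,w)=f(x)+\frac\lambda2\sum_{i=1}^p\Big(\frac{|D_i^*x|^2}{w_i}+w_i\Big),\label{eq:step}\\
 w_i^{k+1}&=\begin{cases}|D_i^*x^k|&\text{if }D_i^*x^k\neq0,\\ \eta_kw_i^k&\text{if }D_i^*x^k=0.\end{cases}\label{eq:update}
\end{align}
A minimizer exists, since $H(\cdot,w)\ge h$ and $h$ has bounded sublevel sets in $\Cc$. Any minimizer may be chosen. A run which never meets an exact zero is a run of the classical method. The \emph{dual iterates} are $u_i^k=D_i^*x^k/w_i^k$.

\begin{definition}
The \emph{$D$-support} of $x$ is $\{i:D_i^*x\ne0\}$. A solution is \emph{maximal} if its $D$-support contains that of every solution.
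\end{definition}

\begin{definition}
A pair $(x,u)$, with $u=(u_1,\dots,u_p)$, is \emph{stationary} if $x\in\Cc$ and $-\nabla f(x)-\lambda\sum_iD_iu_i$ lies in the normal cone $N_\Cc(x)$. If moreover $|u_i|\le1$ and $D_i^*x=|D_i^*x|\,u_i$ for all $i$, then $u$ is a \emph{certificate} for $x$. A certificate is \emph{strict} if the list of its norms $|u_i|$, sorted in nonincreasing order, is lexicographically smaller than that of every other certificate.
\end{definition}

There is at most one strict certificate. The name follows Rice's strict Chebyshev approximation \cite{Rice}. After recalling the structure of $\X$ in Section~\ref{sec:sol}, we prove global convergence in Section~\ref{sec:dual}.

\begin{theorem}\label{thm:dual}
The strict certificate $u^\star$ exists. For every $w^0\in(0,\infty)^p$, the sequence $(x^k)$ is bounded, its cluster points belong to $\X$, and $u^k\to u^\star$.
\end{theorem}

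Our main result, proved in Section~\ref{sec:max}, says which solutions are selected.

\begin{theorem}\label{thm:max}
For every $w^0\in(0,\infty)^p$, the sequence $(D^*x^k)$ converges, and every cluster point of $(x^k)$ is a maximal solution. Under {\rm(H$'$)}, $(x^k)$ itself converges to a point $\bar x$. If in addition $\Cc$ is affine, then $\bar x\in\ri\X$.
\end{theorem}

The strict certificate saturates only those constraints $|u_i|\le1$ that all certificates saturate (Lemma~\ref{lem:sat}). So the limit is a maximally complementary pair for the blocks, as for an interior point method. We say that \emph{strict complementarity} holds if some certificate has $|u_i|<1$ for all $i$ outside the maximal $D$-support. Section~\ref{sec:rate} gives the speed of convergence.

\begin{theorem}\label{thm:rate}
For every $w^0\in(0,\infty)^p$, one has $h(x^k)-\min_\Cc h=o(1/k)$. Suppose {\rm(H$'$)} holds with $\ell$ strongly convex on bounded sets. Then $h(x^k)-\min_\Cc h=O(k^{-2})$, and $x^k$ converges geometrically if and only if strict complementarity holds.
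\end{theorem}

These rates are asymptotic, and their constants depend on the data and on the run. If $\Ker D^*\cap\Ker\Phi=\{0\}$, all three theorems apply to \eqref{eq:pen}. They also apply to \eqref{eq:con} when it is feasible: keep the quadratic loss and let $\Cc=\{x:\Phi x=y\}$. Here is the case of imaging.

\begin{corollary}
Consider \eqref{eq:pen} with the isotropic total variation on a connected grid, and suppose that $\Phi$ does not annihilate the constant images. For all $y$, $\lambda>0$ and positive initial weights, the lagged diffusivity iteration \eqref{eq:step}--\eqref{eq:update} converges to a point in the relative interior of the solution set.
\end{corollary}

The proofs have two main steps. The first is an induction on the \emph{rank} of a weight among all the weights. It shows that the $j$th largest weight has a limiting growth factor, although its index may keep changing. The second is a Lyapunov function obtained by averaging entropy distances over a random ordering of the vanishing blocks.

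Several ingredients are borrowed. Separating weights by order of magnitude is the idea of layered least squares \cite{VY}. The monotonicity used inside a layer is Lawson's \cite{Law}. A hierarchy of decay rates appears for the continuous Physarum dynamics on graphs in \cite{BMV}. Entropy potentials are standard for multiplicative methods \cite{IST,SV}, and the random ordering is the Plackett--Luce model \cite{Pla}. The closest analogue of Theorems~\ref{thm:dual} and~\ref{thm:max} that we know concerns affine scaling for linear programs \cite{TM}.

\section{The Solution Set}\label{sec:sol}

Dividing $f$ by $\lambda$, we assume in all proofs that $\lambda=1$. The letters $c,C$ denote positive constants, which may change from line to line but do not depend on $k$.

It is convenient to add an index $0$. We set $D_0=\mathrm{Id}$ and attach $u_0=\nabla f(x)$ to a pair $(x,u)$. Stationarity then means that the \emph{normal vector} $v=-\sum_{i=0}^pD_iu_i$ lies in $N_\Cc(x)$. Since $N_\Cc$ is monotone, two stationary pairs satisfy
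\begin{equation}\label{eq:mono}
 \sum_{i=0}^p\ip{D_i^*(x-x')}{u_i-u_i'}\le0 .
\end{equation}
Let $B(x,x')=f(x)-f(x')-\ip{\nabla f(x')}{x-x'}$. For $x,x'$ in a bounded set,
\begin{equation}\label{eq:coco}
 c\,|\nabla f(x)-\nabla f(x')|^2\le B(x,x')\le\ip{\nabla f(x)-\nabla f(x')}{x-x'} .
\end{equation}
The second inequality is convexity. For the first, take a short gradient step from $x$ on the nonnegative function $B(\cdot,x')$.

By subdifferential calculus, every solution has a certificate. One certificate describes the whole solution set.

\begin{proposition}\label{prop:sol}
Let $u$ be a certificate for $\bar x$, with normal vector $v$. Then $\bar x\in\X$, and a point $x\in\Cc$ belongs to $\X$ if and only if
\[
 B(x,\bar x)=0,\qquad v\in N_\Cc(x),\qquad D_i^*x=|D_i^*x|\,u_i\quad(1\le i\le p).
\]
In particular, $\nabla f$ is constant on $\X$, and $u$ is a certificate for every solution.
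\end{proposition}
\begin{proof}
For $x\in\Cc$, substitution gives
\begin{equation}\label{eq:gap}
 h(x)-h(\bar x)=B(x,\bar x)+\ip{v}{\bar x-x}+\sum_{i=1}^p\big(|D_i^*x|-\ip{u_i}{D_i^*x}\big).
\end{equation}
Each term is nonnegative, and the stated conditions say that each vanishes. The last assertion follows from \eqref{eq:coco}.
\end{proof}

The last part of the next corollary is the block version of the characterization in \cite{BJV}.

\begin{corollary}\label{cor:ri}
Maximal solutions exist. Under {\rm(H$'$)}, a solution $x$ is determined by $D^*x$. If also $\Cc$ is affine, the set of maximal solutions is $\ri\X$.
\end{corollary}
\begin{proof}
On $\X$, the block $D_i^*x$ stays in the ray $\RR_+u_i$. So the $D$-support of an average of solutions is the union of their $D$-supports. Under (H$'$), $B(x,\bar x)=0$ means $\Phi x=\Phi\bar x$, and $(\Phi x,D^*x)$ determines $x$. If $\Cc$ is affine, $\X$ is therefore cut out of an affine space by the inequalities $\ip{u_i}{D_i^*x}\ge0$ with $|u_i|=1$. Its relative interior consists of the points where every inequality that is not tight on all of $\X$ is strict.
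\end{proof}

\begin{lemma}\label{lem:sat}
If $u^\star$ is strict and $|u_i^\star|=1$ for some $i\ge1$, then $|u_i|=1$ for every certificate $u$.
\end{lemma}
\begin{proof}
By Proposition~\ref{prop:sol}, $(u+u^\star)/2$ is a certificate. If $|u_i|<1$, it has fewer blocks of norm one than $u^\star$, which contradicts strictness.
\end{proof}

\section{Strict certificate and proof of Theorem~\ref{thm:dual}}\label{sec:dual}

Put $w_0^k=1$ and $u_0^k=\nabla f(x^k)$. For $0\le i\le p$, call $m_i^k=w_i^{k+1}/w_i^k$ the \emph{multiplier} of $i$. Each pair $(x^k,u^k)$ is stationary, and we write $v^k$ for its normal vector. By \eqref{eq:update},
\begin{equation}\label{eq:mult}
 |D_i^*x^k|\le w_i^{k+1},\qquad 0\le m_i^k-|u_i^k|\le\eta_k\qquad(1\le i\le p).
\end{equation}
We first bound the iterates. The bound on $u^k$ is a constrained form of the boundedness of scaled projections \cite{Ste}.

\begin{lemma}\label{lem:bounded}
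The sequences $x^k,w^k,u^k,m^k$ are bounded, and $w_i^k(m_i^k-1)^2\to0$ for every $i$.
\end{lemma}
\begin{proof}
Checking the two cases of \eqref{eq:update} gives
\begin{equation}\label{eq:descent}
 H(x^{k+1},w^{k+1})\le H(x^k,w^{k+1})\le H(x^k,w^k)-\frac12\sum_{i=1}^p w_i^k(m_i^k-1)^2 .
\end{equation}
As $H\ge h$, the last assertion follows and $(x^k)$ is bounded. So is $(w^k)$, by \eqref{eq:update}.

Write $\Cc=\{x:\ip{a_r}{x}\le b_r\ \forall r\}$. Consider the linear forms $\ip{a_r}{\cdot}$ and the scalar coordinates of $D^*$. Requiring each form to be nonnegative, zero or nonpositive defines finitely many polyhedral cones. Let $\mathcal G$ be a finite set containing generators of each cone. For $k\ge1$, the vector $\xi=x^k-x^{k-1}$ is a nonnegative combination of vectors $g\in\mathcal G$ on which each form vanishes or has the same strict sign as on $\xi$.

Fix such a $g$. If constraint $r$ is active at $x^k$, then $\ip{a_r}{\xi}\ge0$, so $\ip{a_r}{g}\ge0$. Thus $-g$ is a feasible direction at $x^k$, and $\ip{v^k}{g}\ge0$. By \eqref{eq:mult}, $|u_i^k-D_i^*\xi/w_i^k|\le1$ for $i\ge1$. Hence
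\[
 \sum_{i=1}^p\frac{\ip{D_i^*\xi}{D_i^*g}}{w_i^k}\le|\nabla f(x^k)|\,|g|+\sum_{i=1}^p|D_i^*g|\le C .
\]
Expanded in scalar coordinates, the left side has only nonnegative terms. Each coordinate that is nonzero in $D^*\xi$ is nonzero in $D^*g$ for one of these $g$. Since $\mathcal G$ is finite, $|D_i^*\xi|/w_i^k\le C$. This bounds $u^k$, and then $m^k$.
\end{proof}

We now describe the limits of the iteration at all scales. Let $\pi_k$ be a permutation of $\{0,\dots,p\}$ with $w^k_{\pi_k(0)}\ge\dots\ge w^k_{\pi_k(p)}$, and say that $\pi_k(j)$ has \emph{rank} $j$. An infinite set $\Kk\subset\mathbb N$ is \emph{regular} if, along $\Kk$,
\begin{itemize}
\item the permutation $\pi_k=\pi$ and the cone $N_\Cc(x^k)$ are constant;
\item $(x^k,w^k,u^k,m^k)$ converges, to a limit written $(x,w,u,m)$;
\item every ratio $w_i^k/w_j^k$ converges in $[0,\infty]$.
\end{itemize}
A polyhedron has finitely many normal cones, so every infinite set has a regular subset. The limit pair $(x,u)$ is stationary, and $m_i=|u_i|$ for $i\ge1$.

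Two indices lie in the same \emph{layer} if the ratio of their weights has a finite positive limit. We list the layers $L_1,L_2,\dots$ from the heaviest to the lightest. A layer is \emph{balanced} if $m_i$ is constant on it, and this constant is its \emph{value}. By Lemma~\ref{lem:bounded}, $L_1=\{i:w_i>0\}$ contains $0$ and is balanced with value $1$. Also $D_i^*x=w_iu_i$ for $i\ge1$, so $D_i^*x=0$ outside $L_1$.

\begin{lemma}\label{lem:layer}
Let $\Kk$ be regular and $L_1\subset A\subset\{0,\dots,p\}$. Let $(x',u')$ be stationary, with $u'_i=u_i$ for $i\in A$ and $D_i^*x'=0$ for $i\notin A$.
\begin{enumerate}
\item For every $k\in\Kk$, $\sum_{i\notin A}\ip{D_i^*x^k}{u_i'-u_i}\ge0$.
\item Suppose that $A=L_1\cup\dots\cup L_{r-1}$, that $L_r$ is balanced with value $\sigma$, and that $u'$ differs from $u$ on $L_r$. Then $\max_{i\in L_r}|u_i'|>\sigma$.
\end{enumerate}
\end{lemma}
\begin{proof}
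The cone $N_\Cc(x^k)$ is closed and constant along $\Kk$, so it contains the normal vector $v$ of $(x,u)$. Hence $\ip{x^k-x'}{v-v'}\ge0$. Since $v-v'=\sum_{i\notin A}D_i(u_i'-u_i)$, this is the first claim.

For the second, divide by $\sum_{i\notin A}w_i^k$ and pass to the limit. We get numbers $\omega_i>0$, $i\in L_r$, with $\sum_{L_r}\omega_i\ip{u_i}{u_i'-u_i}\ge0$. Therefore
\[
 \sum_{L_r}\omega_i|u_i'|^2\ge\sum_{L_r}\omega_i|u_i|^2+\sum_{L_r}\omega_i|u_i'-u_i|^2>\sigma^2\sum_{L_r}\omega_i .\qedhere
\]
\end{proof}

It follows that balanced layers can take only finitely many values, even though the norms are not polyhedral.

\begin{lemma}\label{lem:rigid}
Suppose two regular sets have the same first $r$ layers, and these layers are balanced for both. Then their limits $u,u'$ agree on $L_1\cup\dots\cup L_r$. Consequently, there is a finite set $\Sigma$ containing the value of $L_r$, for every $r$ and every regular set whose first $r$ layers are balanced.
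\end{lemma}
\begin{proof}
For $i\in L_1\setminus\{0\}$, both $u_i$ and $u_i'$ are unit vectors. So \eqref{eq:mono} reads
\[
 \ip{x-x'}{u_0-u_0'}+\frac12\sum_{i\in L_1\setminus\{0\}}(w_i+w_i')|u_i-u_i'|^2\le0 .
\]
With \eqref{eq:coco}, this gives $u=u'$ on $L_1$. Suppose they first differ on $L_l$, with $2\le l\le r$. Applying Lemma~\ref{lem:layer}(2) in both directions, each of the two values of $L_l$ exceeds the other, which is impossible. Finally, there are finitely many lists $(L_1,\dots,L_r)$.
\end{proof}

The next proposition is the central step of this section.

\begin{proposition}\label{prop:rank}
There are numbers $1=\sigma_0\ge\sigma_1\ge\dots\ge\sigma_p\ge0$ such that, for every regular set and every $j$, the layer containing $\pi(j)$ is balanced with value $\sigma_j$.
\end{proposition}
\begin{proof}
Rank $0$ lies in $L_1$, so the statement holds there. Let $1\le j\le p$, and assume it for the ranks $0,\dots,j-1$. Set
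\[
 W_j^k=\sum_{l\ge j}w^k_{\pi_k(l)},\qquad
 \nu^k=\Big(\frac1{W_j^k}\sum_{l\ge j}w^k_{\pi_k(l)}\big(m^k_{\pi_k(l)}\big)^2\Big)^{1/2}.
\]
Take $\Kk$ such that both $\Kk$ and $\Kk+1$ are regular, and use primes for limits along $\Kk+1$. Let $\nu,\nu'$ be the two limits of $\nu^k$, and let $L$ be the layer of $\pi(j)$ along $\Kk$. We claim that
\begin{equation}\label{eq:claim}
 \nu'\ge\nu,\qquad\text{and if }\nu'=\nu\text{ then $L$ is balanced with value }\nu .
\end{equation}
We use the following observation twice. If the first few layers of $\Kk$ have positive limiting multipliers, they are also the first layers of $\Kk+1$, because all multipliers are bounded.

\emph{Case 1: $\pi(j-1)\in L$.} By induction, $L$ is balanced with value $\nu=\sigma_{j-1}$. If this value is zero, \eqref{eq:claim} holds. Otherwise $L$ and the earlier layers have positive values, so they persist along $\Kk+1$. The ranks $j-1$ and $j$ again share a layer, and $\nu'=\sigma_{j-1}$.

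\emph{Case 2: $\pi(j-1)\notin L$.} Now $U=\{\pi(0),\dots,\pi(j-1)\}$ is a union of layers. For $i\notin U$, let $\omega_i=\lim w_i^k/W_j^k$. These numbers sum to one and are positive exactly on $L$, and $\nu^2=\sum_{i\notin U}\omega_im_i^2$. If $\nu=0$, \eqref{eq:claim} is immediate. Suppose $\nu>0$.

Let $U_+$ be the union of the layers in $U$ with positive value. These come first, so they persist along $\Kk+1$. By induction and Lemma~\ref{lem:rigid}, $u'=u$ on $U_+$. Note that
\begin{equation}\label{eq:zeros}
 \sigma_l=0\quad\text{for }|U_+|\le l<j,\qquad u_i=0\quad\text{for }i\in U\setminus U_+ .
\end{equation}
After extraction, $w_i^{k+1}/W_j^k\to\omega_i'\in[0,\infty]$ for all $i$. Put $A=\{i:\omega_i'=\infty\}$. Then $U_+\subset A\subset U$, and $\omega_i'=\omega_im_i$ outside $U$. Along $\Kk+1$, the set $A\setminus U_+$ occupies the ranks from $|U_+|$ to $|A|-1$. By induction and \eqref{eq:zeros}, $u'$ vanishes there. Hence $u'=u$ on $A$.

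By \eqref{eq:mult}, we may also assume that $D_i^*x^k/W_j^k\to\zeta_i$ for $i\notin A$, with $|\zeta_i|\le\omega_i'$. Outside $U$ we have $\zeta_i=\omega_iu_i$. Since $D_i^*x'=0$ outside $L_1$, Lemma~\ref{lem:layer}(1) applies. With \eqref{eq:zeros}, it gives
\begin{equation}\label{eq:lawson}
 \nu^2=\sum_{i\notin A}\ip{\zeta_i}{u_i}\le\sum_{i\notin A}\ip{\zeta_i}{u_i'}\le\sum_{i\notin A}\omega_i'm_i' .
\end{equation}
The indices with $0<\omega_i'<\infty$ form the layer of $\Kk+1$ that contains the rank $|A|$. If $|A|<j$, this layer has value $\sigma_{|A|}=0$, contrary to \eqref{eq:lawson}. So $A=U$, and
\begin{equation}\label{eq:growth}
 W_j^{k+1}/W_j^k\to\mu:=\sum_{i\notin U}\omega_im_i .
\end{equation}
By the Cauchy--Schwarz inequality, the right side of \eqref{eq:lawson} is at most $\mu\nu'$. By the same inequality, $\mu\le\nu$, with equality only if $m_i$ is constant on $L$. This proves \eqref{eq:claim}.

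\emph{Convergence of $\nu^k$.} Suppose $\liminf\nu^k<\limsup\nu^k$, and choose $t\notin\Sigma$ strictly between them. Then $\nu^k\ge t>\nu^{k+1}$ for infinitely many $k$. Extract $\Kk$ as above from these times. By \eqref{eq:claim}, $\nu=\nu'=t$ and $L$ is balanced with value $t$. The earlier layers are balanced by induction, so $t\in\Sigma$, a contradiction. Thus $\nu^k$ has a limit $\sigma_j$. Every regular set has a subset $\Kk$ with $\Kk+1$ regular, so \eqref{eq:claim} shows that its layer of rank $j$ is balanced with value $\sigma_j$.

\emph{Monotonicity.} Suppose $\sigma_j>\sigma_{j-1}$. Then Case 2 always occurs, with $\mu=\sigma_j>0$. By \eqref{eq:growth}, $W_j^{k+1}/W_j^k\to\sigma_j$ along the whole sequence. On the other hand, $W_{j-1}^{k+1}$ is the sum of the $p+2-j$ smallest weights at time $k+1$, so
\[
 W_{j-1}^{k+1}\le\sum_{l\ge j-1}w^k_{\pi_k(l)}m^k_{\pi_k(l)} .
\]
By induction, $\limsup W_{j-1}^{k+1}/W_{j-1}^k\le\sigma_{j-1}$. Hence $W_j^k/W_{j-1}^k\to\infty$, although this ratio is at most one. So $\sigma_j\le\sigma_{j-1}$.
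\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dual}]
Let $(x,u)$ be the limit along a regular set. Proposition~\ref{prop:rank} gives $|u_i|\le1$ for $i\ge1$. Moreover $D_i^*x=w_iu_i$, with $|u_i|=1$ when $w_i>0$. Thus $u$ is a certificate for $x$, and $x\in\X$.

Let $u'$ be another certificate. It is a certificate for $x$, so it agrees with $u$ on $L_1$. Let $L_r$ be the first layer where they differ, and let $\sigma$ be its value. Every block of $u$ with norm above $\sigma$ lies in an earlier layer, so it is also a block of $u'$. By Lemma~\ref{lem:layer}(2), $u'$ has a further block with norm above $\sigma$. Its sorted list of norms is therefore lexicographically larger, and $u$ is strict. All regular sets thus give the same $u$, which proves the theorem.
\end{proof}

\section{Maximal support and proof of Theorem~\ref{thm:max}}\label{sec:max}

Theorem~\ref{thm:dual} still allows a block with multiplier tending to $1$ to vanish slowly. We must show that this never happens to a block used by some solution.

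Let $u_0^\star$ be the value of $\nabla f$ on $\X$, and put $e_i^k=u_i^k-u_i^\star$ for $0\le i\le p$. Then $e^k\to0$. Define
\[
 T=\{1\le i\le p:|u_i^\star|=1\},\qquad Z=\{1,\dots,p\}\setminus T .
\]
From now on, estimates are understood for all large $k$, and we omit the superscript $k$ when no confusion can arise. For $i\in T$ we have $m_i=|u_i|$. Since $m_i^k\to|u_i^\star|$ for $i\ge1$, there is $\gamma\in(0,1)$ such that
\begin{equation}\label{eq:small}
 \sum_{i\in Z}w_i^k\le C\gamma^{2k}w_j^k\qquad\text{for all }j\in T\cup\{0\}.
\end{equation}
Let $v^\star=\lim v^k$, and let $\Cc^\star$ be the face of $\Cc$ on which $\ip{v^\star}{\cdot}$ is maximal. It contains $\X$ by Proposition~\ref{prop:sol}. It contains $x^k$ for large $k$, because the normal cones of $\Cc$ are closed and finite in number. Hence, for $x\in\Cc^\star$,
\begin{equation}\label{eq:orth}
 \sum_{i=0}^p\ip{D_i^*(x^k-x)}{e_i^k}=-\ip{x^k-x}{v^k}\le0 .
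\end{equation}
Equality holds if $x$ lies in the smallest face of $\Cc$ containing $x^k$.

For $J\subset T$, introduce the polyhedron and the relative entropy
\begin{align*}
 P_J&=\{(x,s)\in\Cc^\star\times\RR_+^J:\ D_i^*x=s_iu_i^\star\ (i\in J),\ \ D_i^*x=0\ (i\in Z)\},\\
 \KL_J(s,w)&=\sum_{i\in J}\Big(s_i\log\frac{s_i}{w_i}-s_i+w_i\Big),\qquad 0\log0=0 .
\end{align*}
Every solution $x$ gives a point of $P_T$, with $s_i=|D_i^*x|$.

\begin{lemma}\label{lem:onestep}
For all large $k$, uniformly in $J\subset T$ and $(x,s)\in P_J$,
\begin{multline*}
 \KL_J(s,w^{k+1})-\KL_J(s,w^k)\le-\frac14\sum_{i\in J}w_i|e_i|^2+\sum_{i\in J}\Big(s_i-\frac54w_i\Big)_+|e_i|^2\\
 -\sum_{i\in\{0\}\cup(T\setminus J)}\ip{D_i^*(x^k-x)}{e_i}+C\sum_{i\in Z}w_i .
\end{multline*}
\end{lemma}
\begin{proof}
Fix $i\in J$ and drop this index. From $m=|u^\star+e|$ and $|u^\star|=1$ we get $|m-1|\le|e|$ and
\[
 \delta:=\ip{u^\star}{e}=m-1+\tfrac12(m-1)^2-\tfrac12|e|^2\le m-1 .
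\]
The entropy term changes by $w(m-1)-s\log m$, while $\ip{D_i^*(x^k-x)}{e}=(w-s)\delta+w|e|^2$. The first quantity minus the second equals
\[
 -\tfrac w2|e|^2-\tfrac w2(m-1)^2+s(\delta-\log m).
\]
For $m$ near $1$, we have $\delta-\log m\le m-1-\log m\le\frac35(m-1)^2$. Also $\frac35s-\frac12w\le\frac14w+(s-\frac54w)_+$. So the difference is at most $-\frac14w|e|^2+(s-\frac54w)_+|e|^2$. Sum over $J$ and use \eqref{eq:orth}. There, the term of an index $i\in Z$ is $w_i\ip{u_i}{e_i}=O(w_i)$.
\end{proof}

Fix a cluster point $\bar x$ of $(x^k)$, and put $\bar s_i=|D_i^*\bar x|$. Define
\[
 \Delta_k=\ip{x^k-\bar x}{e_0^k}+\frac14\sum_{i\in T}w_i^k|e_i^k|^2\ \ge0 .
\]

\begin{proposition}\label{prop:conv}
We have $w_i^k\to\bar s_i$ for $i\ge1$, $D^*x^k\to D^*\bar x$, and $\sum_k\Delta_k<\infty$.
\end{proposition}
\begin{proof}
Let $\kappa_k=\KL_T(\bar s,w^k)$. Then $\liminf\kappa_k=0$, since $w_i^{k+1}=|D_i^*x^k|$ on $T$. There is $\bar\kappa>0$ such that $\kappa_k\le\bar\kappa$ implies $\bar s_i\le\frac54w_i^k$ on $T$. In that case, Lemma~\ref{lem:onestep} and \eqref{eq:small} give
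\[
 \kappa_{k+1}\le\kappa_k-\Delta_k+C\gamma^{2k}.
\]
Start from a time at which both $\kappa_k$ and $\sum_{l\ge k}\gamma^{2l}$ are small. By induction, this inequality holds at all later times. Hence $\kappa_k\to0$ and $\sum\Delta_k<\infty$. This gives the limit of the weights on $T$, and on $Z$ it follows from \eqref{eq:small}. Finally, $D_i^*x^k=w_i^ku_i^k\to\bar s_iu_i^\star=D_i^*\bar x$.
\end{proof}

Let $S\subset T$ be the $D$-support of $\bar x$, and set
\[
 R=T\setminus S,\qquad \tau_k=\Delta_k^{1/2}+\gamma^k,\qquad \rho_k^2=\sum_{i\in R}|e_i^k|^2 .
\]
The weights on $S$ are bounded below. So \eqref{eq:coco} and Proposition~\ref{prop:conv} give
\begin{equation}\label{eq:tau}
 |e_0^k|+\sum_{i\in S}|e_i^k|\le C\tau_k,\qquad\sum_k\tau_k^2<\infty .
\end{equation}
We need $\sum_k\rho_k^2<\infty$ as well. The quantity $\Delta_k$ does not control $\rho_k^2$, because the weights on $R$ tend to zero, possibly at different speeds.

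We use Hoffman's theorem \cite{Hof}: for every matrix $M$ there is $C$ such that the distance from any $\zeta$ to a nonempty set $\{\zeta':M\zeta'\le b\}$ is at most $C|(M\zeta-b)_+|$, whatever $b$ is. It yields a proximity estimate of the kind used in separable convex optimization \cite{HS}.

\begin{lemma}\label{lem:prox}
Let $P\subset\RR^n\times\RR_+^J$ be a nonempty polyhedron, given by a fixed linear system, and let $\Psi(w)=\min_{(x',s)\in P}\KL_J(s,w)$. Let $(x,w)$, with $w\in(0,\infty)^J$, violate this system by at most $r$. The following hold, with $C$ depending only on the system.
\begin{enumerate}
\item Some minimizer $(x',s)$ satisfies $|x'-x|+\|s-w\|_1\le Cr$.
\item If $P$ contains a point with $s\le2w$, then $\Psi(w)\le Cr$.
\end{enumerate}
\end{lemma}
\begin{proof}
The minimum is attained at some $\hat s$, since the projection of $P$ on the $s$ variables is closed and $\KL_J(\cdot,w)$ is coercive. Consider a box in $\RR_+^J$ which contains $w$ and meets this projection. Hoffman's theorem gives $(x',s)\in P$, with $s$ in the box and $|x'-x|+\|s-w\|_1\le Cr$. The constant does not depend on the box.

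For (1), take the box with opposite corners $w$ and $\hat s$. On it, $\KL_J(s,w)\le\KL_J(\hat s,w)$. For (2), take $\prod_i[0,2w_i]$. On it, $\KL_J(s,w)\le\|s-w\|_1$.
\end{proof}

For a nonempty set $J\subset R$, define at time $k$
\begin{gather*}
 W_J=\sum_{i\in J}w_i,\qquad \Psi_J=\min_{(x,s)\in P_J}\KL_J(s,w),\\
 d_J^2=\frac1{W_J}\sum_{i\in J}w_i|e_i|^2,\qquad a_J=\tau_k+\rho_k^2+\sum_{i\in R\setminus J}|e_i| .
\end{gather*}
A superscript $+$ denotes the value at time $k+1$. The next lemma controls the error $d_J$ inside $J$ at the scale of $W_J$, however small this scale is.

\begin{lemma}\label{lem:J}
For every nonempty $J\subset R$,
\begin{align}
 \Psi_J/W_J&\le C(d_J+a_J),\label{eq:J1}\\
 (\Psi_J^+-\Psi_J)/W_J&\le-\tfrac14d_J^2+C(d_J+a_J)a_J,\label{eq:J2}\\
 W_J^+/W_J&\ge1-Ca_J.\label{eq:J3}
\end{align}
\end{lemma}
\begin{proof}
By \eqref{eq:small}, the point $(x^k,(w_i)_{i\in J})$ violates the constraints of $P_J$ by at most
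\[
 \sum_{i\in J}w_i|e_i|+\sum_{i\in Z}w_i|u_i|\le CW_J(d_J+a_J).
\]
Since $(\bar x,0)\in P_J$, Lemma~\ref{lem:prox}(2) gives \eqref{eq:J1}.

Next, apply Lemma~\ref{lem:onestep} to the minimizer provided by Lemma~\ref{lem:prox}(1). The second sum there is at most $CW_J(d_J+a_J)\rho_k^2$. By \eqref{eq:tau}, the third is at most $CW_J(d_J+a_J)a_J$ in absolute value. The last term is at most $CW_J\gamma^{2k}\le CW_Ja_J^2$. This proves \eqref{eq:J2}.

Let $F$ be the smallest face of $\Cc$ containing $x^k$. For large $k$, it contains infinitely many iterates, and hence a cluster point. By Proposition~\ref{prop:conv}, the blocks of this point vanish outside $S$. Hoffman's theorem therefore gives $x\in F$ with $D_i^*x=0$ on $J\cup Z$ and $|x-x^k|\le CW_J$. The equality case of \eqref{eq:orth} then shows that
\[
 \Big|\sum_{i\in J}w_i\ip{u_i}{e_i}\Big|\le CW_Ja_J .
\]
For $i\in J$, we have $m_i-1\ge\ip{u_i^\star}{e_i}\ge\ip{u_i}{e_i}-\rho_k^2$. Multiplying by $w_i$ and summing gives \eqref{eq:J3}.
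\end{proof}

If the order of the weights were fixed, we could remove the heaviest index of $J$ and repeat. The order may keep changing, so we average over all orders.

\begin{proposition}\label{prop:square}
There is a sequence $(\Theta_k)$ such that, for large $k$,
\[
 0\le\Theta_k\le C(\rho_k+\tau_k),\qquad \Theta_{k+1}\le\Theta_k-c\rho_k^2+C\tau_k^2 .
\]
In particular, $\sum_k\rho_k^2<\infty$.
\end{proposition}
\begin{proof}
If $R=\emptyset$, take $\Theta_k=0$. Otherwise, draw the elements $i_1,i_2,\dots$ of $R$ without replacement, each with probability proportional to its weight at time $k$. Let $J_r=R\setminus\{i_1,\dots,i_r\}$. For $0\le r<|R|$, set
\[
 Q_r=\mathbb E\,\frac{\Psi_{J_r}}{W_{J_r}}
 =\sum_{i_1,\dots,i_r\text{ distinct}}\frac{w_{i_1}\cdots w_{i_r}}{W_{J_0}W_{J_1}\cdots W_{J_r}}\,\Psi_{J_r},
 \qquad E_r=\mathbb E\,d_{J_r}^2 .
\]
Conditioning on the first $r$ draws gives $E_r=\mathbb E|e_{i_{r+1}}|^2$. Therefore
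\begin{equation}\label{eq:tri}
 \sum_rE_r=\rho_k^2,\qquad \mathbb E\,a_{J_r}^2\le C\Big(\tau_k^2+\rho_k^4+\sum_{l<r}E_l\Big).
\end{equation}
Fix $i_1,\dots,i_r$, and write $a=a_{J_r}$ and $d=d_{J_r}$. Both tend to zero. For $l\le r$, we have $m_{i_l}\le1+a$ and $a_{J_l}\le a$. By \eqref{eq:J3}, one iteration thus multiplies the coefficient of $\Psi_{J_r}$ in $Q_r$ by at most $1+Ca$. With \eqref{eq:J1} and \eqref{eq:J2}, we obtain
\begin{align*}
 Q_r^+&\le\mathbb E\Big[(1+Ca)\frac{\Psi_{J_r}^+}{W_{J_r}}\Big]
 \le Q_r+\mathbb E\Big[-\frac14d^2+C(d+a)a\Big]\\
 &\le Q_r-\frac18E_r+C\Big(\tau_k^2+\rho_k^4+\sum_{l<r}E_l\Big).
\end{align*}
The last step uses Young's inequality and \eqref{eq:tri}.

This system of inequalities is triangular. Put $\Theta_k=\sum_r\beta^rQ_r$, with $\beta>0$ so small that $C\sum_{r>l}\beta^r\le\beta^l/16$ for every $l$. Then
\[
 \Theta_{k+1}\le\Theta_k-c\rho_k^2+C\tau_k^2+C\rho_k^4 .
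\]
The last term is absorbed, because $\rho_k\to0$. The upper bound on $\Theta_k$ follows from \eqref{eq:J1}. Summing over $k$ and using \eqref{eq:tau} gives the last assertion.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:max}]
Let $x$ be any solution and $s_i=|D_i^*x|$. Since $u_0^\star=\nabla f(x)$, we have $\ip{x^k-x}{e_0^k}\ge0$. Lemma~\ref{lem:onestep} with $J=T$ gives
\[
 \KL_T(s,w^{k+1})-\KL_T(s,w^k)\le C\sum_{i\in T}|e_i^k|^2+C\gamma^{2k}\le C(\tau_k^2+\rho_k^2).
\]
The right side is summable, so $\KL_T(s,w^k)$ is bounded. If $s_i>0$, the weight $w_i^k$ therefore cannot tend to zero, and $i\in S$. Thus $\bar x$ is maximal. By Proposition~\ref{prop:conv}, $D^*x^k$ converges, so every cluster point has the same image under $D^*$ and is maximal too. The remaining claims follow from Corollary~\ref{cor:ri}.
\end{proof}

\section{Speed of Convergence and Examples}\label{sec:rate}

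The same potentials give the rates.

\begin{proof}[Proof of Theorem~\ref{thm:rate}]
Let $G_k=h(x^k)-h(\bar x)$. Apply \eqref{eq:gap} with $u^\star$ and $x=x^k$. The normal term vanishes, and the term of a block $i\in T$ is at most $\frac12w_i|e_i|^2$. Hence $G_k\le2\Delta_k+C\gamma^{2k}$. Exact zeros eventually occur only in $Z$, so \eqref{eq:descent} gives $G_{k+1}\le G_k+C\gamma^{2k}$. Averaging over the times between $k/2$ and $k$, we find
\begin{equation}\label{eq:tail}
 G_k\le\frac Ck\sum_{l\ge k/2}\Delta_l+C\gamma^k .
\end{equation}
This is $o(1/k)$.

Now assume (H$'$), with $\ell$ strongly convex on bounded sets. Then $|\Phi(x^k-\bar x)|^2\le C\Delta_k$. Let
\[
 P=\{(x,s)\in P_T:\Phi x=\Phi\bar x\},\qquad\Psi_k=\min_{(x,s)\in P}\KL_T(s,w^k).
\]
The point $(x^k,(w_i^k)_{i\in T})$ violates these constraints by at most $C\tau_k$, and $\bar s\le2w^k$ on $T$. By Lemma~\ref{lem:prox}, $\Psi_k\le C\tau_k$, and some minimizer $(x,s)$ has $|s_i-w_i^k|\le C\tau_k$ on $T$. In particular, $s_i\le\frac54w_i^k$ on $S$. Since $e_0^k$ lies in the range of $\Phi^*$, we have $\ip{x^k-x}{e_0^k}=\ip{x^k-\bar x}{e_0^k}$. Lemma~\ref{lem:onestep} gives
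\[
 \Psi_{k+1}\le\Psi_k-\Delta_k+C\tau_k\rho_k^2+C\gamma^{2k}.
\]
Put $\Lambda_k=\Psi_k+\alpha\Theta_k+M\gamma^{2k}$, with $\alpha>0$ small and $M$ large. By Proposition~\ref{prop:square} and $\tau_k\to0$,
\[
 \Lambda_{k+1}\le\Lambda_k-c(\tau_k^2+\rho_k^2),\qquad 0<\Lambda_k\le C(\tau_k+\rho_k).
\]
Thus $\Lambda_{k+1}\le\Lambda_k-c\Lambda_k^2$, and $\Lambda_k=O(1/k)$. It follows that $\sum_{l\ge k}\Delta_l=O(1/k)$, and \eqref{eq:tail} gives $G_k=O(k^{-2})$.

By Lemma~\ref{lem:sat} and Theorem~\ref{thm:max}, strict complementarity means $R=\emptyset$. In that case the weights on $T$ are bounded below, and
\[
 \Psi_k\le\sum_{i\in T}(s_i-w_i^k)^2/w_i^k\le C\tau_k^2 .
\]
So $\Lambda_{k+1}\le(1-c)\Lambda_k$, and $\tau_k$ decays geometrically. Since $|m_i^k-1|\le|e_i^k|\le C\tau_k$ on $T$, the sequences $w^k$, $D^*x^k$ and $\Phi x^k$ converge geometrically. Then so does $x^k$.

Conversely, let $i\in R$. Then $|D_i^*(x^k-\bar x)|=w_i^{k+1}$ for large $k$, and $w_i^{k+1}/w_i^k\to1$. So the convergence is not geometric.
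\end{proof}

We end with four examples. The first two show what the theorems cannot say more precisely.

\begin{example}
Take the instance used in \cite{BJV}: problem \eqref{eq:pen} with $D=\mathrm{Id}_2$, scalar blocks, $\Phi=(1\ \ 1)$, $y=1$ and $\lambda=\frac12$. Then $x^k=w^k/(\frac12+w_1^k+w_2^k)$, which tends to $w^0/(2\|w^0\|_1)$. Every maximal solution is the limit of some run, so the limit need not be the analytic center.
\end{example}

\begin{example}
For $h(x)=\frac12(x-1)^2+|x|$ on $\RR$ and $w^0=1$, one finds $x^k=1/(k+2)$ and $G_k=\frac12(k+2)^{-2}$. The exponent $2$ in Theorem~\ref{thm:rate} is therefore sharp.
\end{example}

The last two show that convexity and descent are not enough for convergence to a solution, even when no weight ever vanishes.

\begin{example}[A nonsmooth, nonpolyhedral loss]
Take $\Cc=[-2,2]^3$, $\lambda=1$ and $D_i^*x=x_i$. Let $t_k=(1+2^{-k-1})^{-1}$. Let $(b_k,c_k)$ be $(3,\frac1{48})$ for even $k$ and $(\frac1{48},3)$ for odd $k$. Define
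\[
 f=\sup_{k\ge0}A_k,\qquad A_k(x)=\tfrac12(x_1-2)^2-\tfrac12(x_1-t_k)^2-b_kx_2-c_kx_3 .
\]
The $A_k$ are affine with bounded coefficients, so $f$ is convex and Lipschitz. Start from $w^0=(\frac12,\epsilon,\epsilon)$, with $\epsilon=10^{-4}$. We claim that
\[
 x^k=(t_k,\ \epsilon\,b_0\cdots b_k,\ \epsilon\,c_0\cdots c_k).
\]
The last two coordinates of this point are at most $3\epsilon4^{-k}$, and $|t_l-t_k|\ge2^{-k-3}$ for $l\ne k$. Hence $A_k(x^k)-A_l(x^k)\ge4^{-k}(\frac1{128}-18\epsilon)>0$, and $(t_k-2,-b_k,-c_k)\in\partial f(x^k)$. Since $t_k/t_{k-1}=2-t_k$, this subgradient equals $-(x_i^k/w_i^k)_i$. So $x^k$ is the unique minimizer in \eqref{eq:step}, and the claim follows by induction. The limit $(1,0,0)$ is not a solution, because $h(1,s,s)=h(1,0,0)-\frac{49}{48}s$ for $0\le s\le2$.
\end{example}

\begin{example}[The nuclear norm]
Let $Y=\mathrm{diag}(4,\frac14)$. The minimizer of $\frac12\|X-Y\|_F^2+\|X\|_*$ is $\mathrm{diag}(3,0)$. Without smoothing, the matrix form of the iteration \cite{AEP} is
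\[
 X^k=W^k(\mathrm{Id}+W^k)^{-1}Y,\qquad W^{k+1}=\big(X^k(X^k)^*\big)^{1/2}.
\]
Suppose $W^k$ has an eigenvalue $a\ge1$, with unit eigenvector $e$ satisfying $|Ye|\ge3$, and a small second eigenvalue $\epsilon>0$. Then $X^k=\frac a{1+a}e(Ye)^*+O(\epsilon)$. The leading eigenvector of $W^{k+1}$ is $e+O(\epsilon)$, with eigenvalue $a'\ge\frac a{1+a}|Ye|\ge1$. Its other eigenvalue satisfies $a'\epsilon'=\det X^k\le\frac a{1+a}\epsilon$, so $\epsilon'\le\epsilon/3$.

Start with $3<|Ye|<4$ and $\epsilon$ small enough. By induction, the leading eigenvector moves by $O(\epsilon)$ in total, so it stays away from the first coordinate axis. Thus $X^k$ fails to converge to the minimizer, for an open set of positive definite initial weights.
\end{example}

\end{document}
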